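# Communication Limits of Model Scaling in Federated Learning: What Does It Cost to Select the Model Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation would like to choose its model size before paying for training. Chen et al. (2025) propose to do so by averaging the sizes that are optimal for the individual clients, which costs one number per client. We determine how far such inexpensive rules can be improved. The setting is Gaussian linear regression with $N$ i.i.d. samples split among $n$ clients and an unknown covariance of condition number at most $\kappa\le\log^2N$. Once $n\ge N^{C/\sqrt\kappa}\,\mathrm{polylog}\,N$, finding a size whose test risk is within a factor two of the optimum takes $N^{1-\Theta(1/\sqrt\kappa)}$ uploaded bits per client, up to logarithmic factors. The lower bound allows arbitrary messages, unlimited computation and any number of rounds. At $\kappa=\log^2N$, selecting the size is therefore as expensive as training the model, up to logarithms. With a known covariance, $O(\log N)$ bits per client suffice. A nearly linear lower bound also holds for random-feature models with a power-law spectrum.

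## 1 Introduction

Scaling laws let small experiments decide the size of a model that will be trained only once (Kaplan et al. 2020; Hoffmann et al. 2022). In Federated Learning (FL), communication is a main cost (McMahan et al. 2017). A useful rule for choosing the size should therefore communicate much less than training does.

Chen et al. (2025) derive such a rule from a PAC-Bayes analysis. Their Theorem 5 states that the federated optimal size is approximately the average of the clients' optimal sizes. If this rule is inaccurate, there are many ways to refine it. Clients could report whole learning curves, exchange sketches, or jointly train small pilot models. The answer has only $\log_2N$ bits, so its length is no obstacle. This leads to our question: ***Can any protocol find a nearly optimal model size with much less communication than it takes to train the model?***

In general it cannot, even for linear models and identically distributed clients. We construct two tasks with very different optimal sizes. The change in a protocol's output between them equals an average of its correlations with explicit polynomials of the data. These polynomials are sums over walks among the clients. Walks that often revisit clients contribute little because there are few of them. The other walks contribute little unless the clients send long messages.

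Our contributions are as follows.

1. We prove that selecting the model size requires $N^{1-O(1/\sqrt\kappa)}/\mathrm{polylog}\,N$ bits per client for every interactive protocol. The same bound holds for estimating the best achievable loss.
2. We give a protocol with $N^{1-\Omega(1/\sqrt\kappa)}\,\mathrm{polylog}\,N$ bits per client. We also show that the lower bound fails if there are few clients or if the covariance is known.
3. We extend the lower bound to the power-law random-feature model used in the theory of scaling laws.

## 2 Related Work

**Model Size in Federated Learning.** Chen et al. (2025) define the optimal size through a generalization bound and compare it with test accuracy in experiments. We define it through the test risk, so our results concern the practical use of their rule and do not rely on their formulas. Tuning under communication constraints has been studied in nonparametric models with a known basis (Szabó and van Zanten 2020; Cai and Wei 2021). There, a first round of summary statistics can select the truncation level (Kal et al. 2025).

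**Estimating Learnability.** The closest work concerns estimation of the best linear predictor's loss. Dicker (2014) treats known covariance. Verzelen and Gassiat (2018) prove an impossibility result for unknown covariance when the dimension is polynomially larger than the sample size. Kong and Valiant (2018) give a polynomial-approximation estimator with a sublinear sample size, together with sample lower bounds. A recent preprint (arXiv:2612.50236) studies the instability of extrapolating ridge learning curves. These results limit what a small pilot can reveal. In our problem the federation holds enough data to find the answer, and every client may speak, so sample bounds do not apply.

**Communication Lower Bounds.** Standard bounds for distributed regression concern recovery of a coefficient vector (Duchi et al. 2014; Braverman et al. 2016) or worst-case inputs (Vempala, Wang, and Woodruff 2020; Ghadiri et al. 2024). Dagan and Shamir (2018) and Dudeja and Hsu (2024) treat planted correlations. Li and Woodruff (2016) prove almost linear one-pass space bounds for spectral sums of worst-case sparse matrices. We know of no earlier polynomial per-client lower bound for selecting the model size, or for estimating the optimal loss to constant accuracy, from i.i.d. Gaussian data whose dimension is comparable to the total sample size.

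**Proof Techniques.** Moment matching with Chebyshev polynomials is standard (Kong and Valiant 2018; Wu and Yang 2019). Interpolating between two distributions and bounding a high-degree correlation follows the pattern of Bansal and Sinha (2021) in query complexity. Girish et al. (2023) use martingales to bound low-degree correlations of protocols. We also use color coding (Alon, Yuster, and Zwick 1995). Our upper bound combines the Kong–Valiant approach with linear sketching (Alon, Matias, and Szegedy 1999). The main new step is the correlation bound of Lemma 4.

## 3 Preliminaries

Logarithms are natural unless marked otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

### 3.1 Communication Protocols

Clients write bits on a public board. The transcript so far and public random coins determine who writes next. The output is a function of the final transcript $\Pi$ and the public coins. A protocol has **budget** $B\ge1$ if no client ever writes more than $B$ bits in total. Server broadcasts are free, since every client can compute them from the board. Private coins are treated as part of a client's input.

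Fix the public coins. The inputs that produce a given partial or final transcript form a product set $E_1\times\dots\times E_n$. Hence independent inputs remain independent given the transcript, with input $i$ conditioned on $E_i$. A bit written by client $i$ changes only $E_i$. We call this the *rectangle property*.

### 3.2 Two Matrix Inequalities

For a random matrix $F$ and $p\ge2$, let $\|F\|_{(p)}=(\mathbb E\operatorname{tr}(F^\top F)^{p/2})^{1/p}$. We use two published results.

**Martingale transforms** (Randrianantoanina 2002). For a finite sequence of matrix martingale differences $\Delta_t$ and fixed signs $s_t$,
$$\Big\|\sum_ts_t\Delta_t\Big\|_{(p)}\le Cp\,\Big\|\sum_t\Delta_t\Big\|_{(p)}.\tag{1}$$

**Noncommutative Khintchine inequality** (Lust-Piquard 1986; Buchholz 2001). For fixed matrices $F_i$ with at most $N$ rows and columns, and independent uniform signs $s_i$,
$$\Big\|\sum_is_iF_i\Big\|_{(p)}\le C\sqrt p\,N^{1/p}\max\Big\{\Big\|\sum_iF_iF_i^\top\Big\|,\Big\|\sum_iF_i^\top F_i\Big\|\Big\}^{1/2}.\tag{2}$$

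## 4 Theoretical Analysis

This section gives the construction and the results. All proofs are in Appendix A.

### 4.1 Problem Setup

Each of $n$ clients holds $m$ independent samples from one distribution, called the *task*. Let $N=nm\ge3$ and $\kappa\ge4$.

**Assumption 1.** The pair $(x,y)\in\mathbb R^N\times\mathbb R$ is centered and jointly Gaussian. The covariance $\Sigma$ of $x$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$. Moreover, $\mathbb Ey^2=1$ and $\operatorname{Var}(y\mid x)\ge1/20$.

The model of size $d\in\{0,\dots,N-2\}$ is linear in the first $d$ features. It is trained by least squares on $N$ samples. This is the limit of FedAvg with one full local gradient step per round and a small enough learning rate.

Let $A(d)=\operatorname{Var}(y\mid x_1,\dots,x_d)$. The expected squared test error is exactly (Breiman and Freedman 1983)
$$R(d)=A(d)V(d),\qquad V(d)=\frac{N-1}{N-d-1}.\tag{3}$$
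Write $R^*=\min_dR(d)$. A protocol outputs a size $\hat d$, and we measure it by $R(\hat d)/R^*$. Throughout, we put
$$Q=\min\{n,\;N/B\}.$$

### 4.2 Two Tasks with Matching Moments

We will place the variance of the label on eigendirections of $\Sigma$. Variance placed at eigenvalue zero acts as label noise.

**Lemma 1.** For every integer $L\ge2$ there are points $1/\kappa=u_0<\dots<u_{L-1}=1$ and probability measures $\mu_0,\mu_1$ with disjoint supports in $\mathcal U=\{0,u_0,\dots,u_{L-1}\}$ such that:

- $\mu_0$ and $\mu_1$ have the same moments of orders $0,\dots,L-1$;
- $\mu_1(0)=0$, and both $\mu_0(0)$ and $\mu_1(u_0)$ are at least $1-3L^2/\kappa$.

Fix an integer $M\ge1$ and let $\sigma^2=1/20$. Take independent standard Gaussian arrays with $N$ rows: matrices $Z_1,\dots,Z_L$ with $M$ columns, a vector $Z_0$, and vectors $z_u$ for $u\in\mathcal U$. Let $U$ be an independent Haar orthogonal matrix of order $L(M+1)$. For $t\in[0,1]$ define
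$$X=\big[Z_1\,|\cdots|\,Z_L\,|\,\sqrt{u_0}\,z_{u_0}\,|\cdots|\,\sqrt{u_{L-1}}\,z_{u_{L-1}}\big]\,U,\qquad y_t=\sigma Z_0+\sum_{u\in\mathcal U}\theta_u(t)z_u,\tag{4}$$
where
$$\theta_u(t)=\sqrt{1-\sigma^2}\Big(\cos\tfrac{\pi t}2\sqrt{\mu_0(u)}+\sin\tfrac{\pi t}2\sqrt{\mu_1(u)}\Big).$$

Given $U$, the rows of $(X,y_t)$ are i.i.d. Gaussian, and each client receives $m$ of them. We call $t=0$ *task 0* and $t=1$ *task 1*. The label variance left unexplained by the features is at least $1-3L^2/\kappa$ in task 0. It equals $1/20$ in task 1.

The next lemma expresses the difference between the tasks exactly. Put $D_r=I-Z_rZ_r^\top/M$.

**Lemma 2.** Let $w_t=\sum_u\theta_u'(t)(1-u)^Lz_u$. For every bounded measurable $f$,
$$\mathbb Ef(X,y_1)-\mathbb Ef(X,y_0)=\frac1\sigma\int_0^1\mathbb E\big[f(X,y_t)\;Z_0^\top D_1\cdots D_L\,w_t\big]\,dt.$$

### 4.3 A Correlation Bound for Federated Protocols

In the next two lemmas the public coins are fixed and the clients have independent inputs. Each input includes the client's $m$ rows of the Gaussian arrays under discussion. The protocol has budget $B\le N$.

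The first lemma says that a short transcript reveals little of an empirical cross-covariance in any direction.

**Lemma 3.** Let $Z,Z'$ be independent standard Gaussian matrices with $N$ rows and at most $N$ columns. Let $P$ be the coordinate projection onto the rows held by a fixed set of clients, and let $F=\mathbb E[Z^\top PZ'\mid\Pi]$. For $1\le k\le\log N$,
$$(\mathbb E\|F\|^k)^{1/k}\le C\sqrt{NB}\,\log^2N.$$

The matrix $Z^\top PZ'$ itself can have norm of order $N$, so the lemma gains a factor of about $\sqrt{B/N}$. Such gains accumulate along the product in Lemma 2.

**Lemma 4.** Suppose that $k=L+1$ is even, $k\le\log N$ and $M\le N$. Let $Z_k\in\mathbb R^N$ be standard Gaussian and independent of $Z_0,\dots,Z_L$. Then $S=Z_0^\top D_1\cdots D_LZ_k$ satisfies
$$\mathbb E\big|\mathbb E[S\mid\Pi]\big|\le2N\rho^k,\qquad\text{where }\ \rho=\frac{Ck^2N\log N}{M\,Q^{1/8}}.$$

**Theorem 1.** Let $k,M,B$ be as in Lemma 4. The output distributions of any protocol with budget $B$ on tasks 0 and 1, averaged over $U$, are within total variation distance $15N\rho^k$. This remains true if independent features with the same law in both tasks are appended to each sample.

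### 4.4 The Cost of Selecting the Model Size

**Theorem 2.** Suppose that
$$\min\{n,\;N/B\}\ \ge\ C\,N^{96/\sqrt\kappa}\log^{32}N.\tag{5}$$
For every protocol with budget $B$ there is a task satisfying Assumption 1 on which $R(\hat d)>2R^*$ with probability at least $0.49$. This holds even if the eigenvalues of $\Sigma$ are known.

**Remark 1.** In the proof, the optimal size is $0$ for one task and exceeds $0.8N$ for the other. Take $\kappa=\log^2N$. Then polylogarithmically many clients already force $B\ge cN/\log^{32}N$. Federated gradient descent trains the optimal model with $O(N\log^4N)$ bits per client (Appendix A.4). This gives the **first insight:**

- Selecting the model size can require as much communication as training, up to logarithmic factors. This applies to local learning curves, federated pilot runs, and every other refinement of averaging local optima.

**Remark 2.** The two tasks have $\operatorname{Var}(y\mid x)\ge2/3$ and $\operatorname{Var}(y\mid x)=1/20$. Under (5), every protocol for estimating this quantity therefore errs by more than $0.3$ with probability at least $0.49$ on some task. A streaming algorithm with $T$ passes and $s$ bits of memory gives a protocol with $n=N$ and $B=Ts$. So solving either problem from a stream of $N$ samples, with success probability $2/3$, requires $Ts\ge cN^{1-96/\sqrt\kappa}/\log^{32}N$.

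### 4.5 Tightness of the Lower Bound

**Theorem 3.** Let $N$ be large and $4\le\kappa\le\log^2N$. In each case below there is a protocol that achieves $R(\hat d)\le1.1R^*$ with probability at least $0.9$ on every task satisfying Assumption 1.

1. For every $n$, budget $CN^{1-c/\sqrt\kappa}\log^5N$ suffices.
2. If $n\le cN^{c/\sqrt\kappa}/\sqrt\kappa$, then $O(1)$ bits from one client suffice.
3. If $\Sigma$ is known, then one round with budget $O(\log N)$ suffices for every $n$.

**Remark 3.** Parts 2 and 3 are adaptations of the estimators of Kong and Valiant (2018) and Dicker (2014). We include them to show that the hypotheses of Theorem 2 are needed. Theorems 2 and 3 give the **second insight:**

- For large fixed $\kappa$, the cost of selection rises from $O(1)$ bits to $N^{1-\Theta(1/\sqrt\kappa)}$ bits per client as the number of clients passes $N^{\Theta(1/\sqrt\kappa)}$. The cause is the unknown eigenvectors of the features. No heterogeneity between clients is involved.

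## 5 Applicability Study

The tasks of Theorem 2 place the useful features late in a fixed order. We now show that the difficulty does not depend on this ordering.

We use the random-feature model of scaling laws (Maloney, Roberts, and Sully 2022; Lin et al. 2024). Here $x$ is a Gaussian vector in $\ell^2$, and the label satisfies the conditions of Assumption 1. The model of size $d$ runs least squares on $\Gamma x$, where $\Gamma$ is a fresh $d\times\infty$ standard Gaussian matrix. Equation (3) holds with $A(d)=\mathbb E_\Gamma\operatorname{Var}(y\mid\Gamma x)$.

**Theorem 4.** For every $a>1$ there are $c_a,C_a>0$ with the following property. Suppose that $\min\{n,N/B\}\ge C_a\log^{48}N$. For every protocol with budget $B$ there is a task whose covariance eigenvalues satisfy $j^{-a}\le\lambda_j\le2^aj^{-a}$ and on which $R(\hat d)\ge(1+c_a)R^*$ with probability at least $0.49$.

**Remark 4.** The eigenvalues may again be known in advance. This gives the **third insight:**

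- A power-law feature spectrum does not by itself make size selection inexpensive. An inexpensive rule needs further knowledge, for example of the eigenvectors or of how the signal is spread over them.

## 6 Conclusion

With many clients and an unknown covariance, selecting the model size takes $N^{1-\Theta(1/\sqrt\kappa)}$ bits per client, up to logarithms. At condition number $\log^2N$, no improvement of local size estimation can save more than a polylogarithmic factor over training.

The results are asymptotic and worst-case over tasks, and they concern linear models. The constants in the two exponents do not match, and we have not optimized the powers of $\log N$. Our budget limits each client separately. A bound on total communication, allowing a few clients to send everything, remains open.

## Appendix A – Proofs

We use the standard fact that the singular values of an $r\times s$ standard Gaussian matrix with $r\ge s$ lie within $\sqrt s+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.

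Let $\mathcal T_j(\lambda)$ be the Chebyshev polynomial of degree $j$ evaluated at $(\kappa+1-2\kappa\lambda)/(\kappa-1)$. Then $|\mathcal T_j|\le1$ on $[1/\kappa,1]$, and
$$\mathcal T_j(0)=\cosh(j\varphi),\qquad \varphi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\in\Big[\frac2{\sqrt\kappa},\frac3{\sqrt\kappa}\Big].$$

### A.1 Proofs for the Two Tasks

**Proof of Lemma 1.** Let $u_0<\dots<u_{L-1}$ be the extremal points of $\mathcal T_{L-1}$ in $[1/\kappa,1]$, so that $\mathcal T_{L-1}(u_r)=(-1)^r$. Put $c_r=\prod_{s\ne r}u_s/(u_s-u_r)$. By Lagrange interpolation,
$$p(0)=\sum_rc_r\,p(u_r)\qquad\text{whenever }\deg p<L.\tag{6}$$
The sign of $c_r$ is $(-1)^r$, and $c_0\ge1$. Applying (6) to $1$ and to $\mathcal T_{L-1}$ gives
$$b:=\sum_{r\text{ even}}c_r=1+\sum_{r\text{ odd}}|c_r|=\frac{1+\mathcal T_{L-1}(0)}2=\cosh^2\frac{(L-1)\varphi}2.$$
Define
$$\mu_0=\frac1b\Big(\delta_0+\sum_{r\text{ odd}}|c_r|\delta_{u_r}\Big),\qquad\mu_1=\frac1b\sum_{r\text{ even}}c_r\delta_{u_r}.$$
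Their moments agree by (6). Both $\mu_0(0)$ and $\mu_1(u_0)$ are at least $1/b$. Finally, $\cosh^{-2}x\ge1-x^2$ gives $1/b\ge1-3L^2/\kappa$. $\square$

**Proof of Lemma 2.** Let $K=XX^\top$, which does not depend on $U$. Two matrices of the same shape with the same $K$ differ by an orthogonal factor on the right. So the average of $f(X,y_t)$ over $U$ is a function of $(K,y_t)$. The variable $S_t=\sigma^{-1}Z_0^\top D_1\cdots D_Lw_t$ does not involve $U$ either. It therefore suffices to prove the identity for functions of $(K,y)$.

Both sides then integrate the function against a finite signed measure. By uniqueness of Fourier transforms, it suffices to consider
$$e_t=\exp\big(\tfrac{\mathrm i}2\operatorname{tr}(HK)+\mathrm i\,\xi^\top y_t\big)$$
for real symmetric $H$ and $\xi\in\mathbb R^N$.

Put $G(u)=(I-\mathrm iuH)^{-1}$. The function $e_t$ factors over the independent Gaussian columns in (4). Gaussian integration gives
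$$\mathbb Ee_t=c(H,\xi)\exp\Big(-\frac12\sum_u\theta_u(t)^2\,\xi^\top G(u)\xi\Big),\tag{7}$$
where $c(H,\xi)\ne0$ does not depend on $t$. Write $\langle Y\rangle=\mathbb E[Ye_t]/\mathbb Ee_t$. The same integration gives
$$\langle Z_0\rangle=\mathrm i\sigma\xi,\qquad\langle z_u\rangle=\mathrm i\theta_uG(u)\xi,\qquad\langle D_r\rangle=I-G(1).$$
The operation $\langle\cdot\rangle$ is multiplicative over functions of disjoint sets of columns. Hence
$$\langle S_t\rangle=-\sum_u\theta_u\theta_u'\,(1-u)^L\,\xi^\top(I-G(1))^LG(u)\,\xi.\tag{8}$$

The resolvent identity reads $G(u)=G(1)+(1-u)(I-G(1))G(u)$. Iterating it $L$ times shows that
$$G(u)-(1-u)^L(I-G(1))^LG(u)$$
is a matrix polynomial in $u$ of degree less than $L$. The supports of $\mu_0$ and $\mu_1$ are disjoint, so $\theta_u\theta_u'$ equals $\mu_1(u)-\mu_0(u)$ times a function of $t$ alone. These weights annihilate that polynomial by Lemma 1. Thus (8) becomes
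$$\langle S_t\rangle=-\sum_u\theta_u\theta_u'\,\xi^\top G(u)\xi.$$
Comparison with (7) gives $\mathbb E[S_te_t]=\frac{d}{dt}\mathbb Ee_t$. Integrating over $t$ proves the lemma. $\square$

### A.2 Proof of the Correlation Bound

**Proof of Lemma 3.** Let $Z^{(i)},Z'^{(i)}$ be the rows held by client $i$, and let $F_i=\mathbb E[Z^{(i)\top}Z'^{(i)}\mid\Pi]$. Then $F=\sum_iF_i$, with the sum taken over the given set of clients. Put $p=\lceil\log N\rceil$.

*Step 1: one client.* Fix a transcript, with rectangle $\prod_iE_i$, and fix unit vectors $v,w$. Under the unconditioned law,
$$v^\top Z^{(i)\top}Z'^{(i)}w=|Z^{(i)}v|\,g$$
with $g$ standard normal. Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$ give
$$\mathbb E[g^2\mid E_i]\le h_i:=4\log\big(\sqrt2/\mathbb P(E_i)\big).$$
By Cauchy–Schwarz, $(v^\top F_iw)^2\le h_i\,\mathbb E[|Z^{(i)}v|^2\mid E_i]$. Maximizing over $w$ yields $F_iF_i^\top\preceq h_i\,\mathbb E[Z^{(i)\top}Z^{(i)}\mid\Pi]$. With $h=\max_ih_i$, summation and symmetry give
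$$\Big\|\sum_iF_iF_i^\top\Big\|\le h\,\mathbb E[\|Z\|^2\mid\Pi],\qquad\Big\|\sum_iF_i^\top F_i\Big\|\le h\,\mathbb E[\|Z'\|^2\mid\Pi].\tag{9}$$

*Step 2: the size of $h$.* Fix all inputs other than that of client $i$. At most $2^B$ transcripts remain possible, and each has conditional probability $\mathbb P(E_i)$. So the realized transcript has $\mathbb P(E_i)\le2^{-B}e^{-t}$ with probability at most $e^{-t}$. A union bound over the $n\le N$ clients gives $\|h\|_{L^p}\le C(B+\log N)$. Also, $\|Z\|^2$ and $\|Z'\|^2$ have $L^p$ norms at most $CN$.

*Step 3: random signs.* Insert idle steps so that the clients take turns in a fixed cyclic order. The conditional expectations of $Z^\top PZ'$ given the partial transcripts form a martingale from $0$ to $F$. By the rectangle property, a step of client $i$ changes only the summand of client $i$, and each summand starts at zero.

Consequently, for any fixed signs $s_i$, the matrices $F$ and $\sum_is_iF_i$ are martingale transforms of each other. By (1),
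$$\|F\|_{(p)}\le Cp\,\Big\|\sum_is_iF_i\Big\|_{(p)}.$$
Average the $p$-th power over uniform signs, and apply (2) for each transcript. Then (9), Cauchy–Schwarz and Step 2 give
$$\|F\|_{(p)}\le Cp^{3/2}\sqrt{N(B+\log N)}\le C\sqrt{NB}\log^2N.$$
The left side dominates $(\mathbb E\|F\|^k)^{1/k}$ for $k\le p$. $\square$

**Proof of Lemma 4.** Let $P_i$ project onto the rows of client $i$. For a walk $\mathbf i=(i_0,\dots,i_L)\in[n]^k$, put
$$S_{\mathbf i}=Z_0^\top P_{i_0}D_1P_{i_1}\cdots D_LP_{i_L}Z_k.$$
Then $S=\sum_{\mathbf i}S_{\mathbf i}$. The *pattern* of a walk is the partition of $\{0,\dots,L\}$ that groups positions with the same client. There are at most $k^k$ patterns.

*Step 1: walks with at most $3k/4$ distinct clients.* Let $S'$ be the sum over these walks. There are at most $k^kn^{3k/4}$ of them. Each expands into $m^k$ terms
$$Z_0[a_0]\,D_1[a_0,a_1]\cdots D_L[a_{L-1},a_L]\,Z_k[a_L],$$
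indexed by sequences of rows. The factors of a term are independent and centered, and
$$\mathbb E\,D_r[a,b]D_r[a',b']=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/M.$$
If the terms indexed by $a$ and $a'$ are correlated, then $a_0=a_0'$, and induction on $r$ gives $a_r=a_r'$ for all $r$. So the terms are orthogonal. Each has second moment at most $(2/M)^L$. Therefore
$$\mathbb ES'^2\le k^kn^{3k/4}m^k(2/M)^{k-1}\le N\,(2kN/M)^k\,n^{-k/4}.$$
It follows that $\mathbb E|\mathbb E[S'\mid\Pi]|\le N\rho^k$.

*Step 2: separating the clients in the remaining walks.* Fix a pattern $\pi$ with $q>3k/4$ blocks, and let $S_\pi$ be the sum over walks with this pattern. At least $2q-k>k/2$ blocks are singletons. Mark exactly $k/2$ singleton positions.

Color each client independently and uniformly with one of the $q$ blocks. Consider an assignment of one client to each block. The probability that every block receives a client of its own color is $q^{-q}$ if the assignment is injective, and zero otherwise.

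For each client $i$ of color $b$, independently draw signs $(s_{i,r})_{r\in b}$, uniform subject to $\prod_{r\in b}s_{i,r}=1$. For $r\in b$ put
$$\Lambda_r=\sum_{i\text{ of color }b}s_{i,r}P_i.$$
A product of one client's signs over a nonempty proper subset of $b$ has mean zero. Averaging over the signs therefore forces all positions of a block to use the same client. We obtain
$$S_\pi=q^q\;\mathbb E_{\text{colors, signs}}\big[Z_0^\top\Lambda_0D_1\Lambda_1\cdots D_L\Lambda_LZ_k\big].\tag{10}$$
Every $\Lambda_r$ has norm at most one. At a marked position, $\Lambda_r$ is the projection onto the rows of its color class, and no other $\Lambda_{r'}$ involves these rows.

*Step 3: using the budget.* Fix the colors and signs, and expand each $D_r=I-Z_rZ_r^\top/M$ inside (10). This gives $2^L$ terms. Each is $\pm M$ times a product of at most $k$ factors of the form
$$M^{-1}Z_r^\top\Lambda_r\Lambda_{r+1}\cdots\Lambda_{r'-1}Z_{r'},\qquad r<r'.$$
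A term that chooses $I$ next to a marked position vanishes, because the adjacent $\Lambda$'s have disjoint supports. In every other term, each marked position $r$ contributes its own factor $M^{-1}Z_r^\top\Lambda_rZ_{r+1}$.

That factor depends on a set of clients on which no other factor depends. By the rectangle property, taking the conditional expectation given $\Pi$ replaces it by $F^{[r]}/M$, where
$$F^{[r]}=\mathbb E[Z_r^\top\Lambda_rZ_{r+1}\mid\Pi].$$
At most $k/2$ other factors remain. Each has norm at most $W/M$, where $W=\max\{M,\max_r\|Z_r\|^2\}$ satisfies $\|W\|_{L^k}\le CN$. Hölder's inequality and Lemma 3 now bound the expected absolute conditional mean of one term by
$$M\,\mathbb E\Big[\Big(\frac WM\Big)^{k/2}\prod_{r\text{ marked}}\frac{\|F^{[r]}\|}M\Big]\le N\Big(\frac{CN\log N}M\Big(\frac BN\Big)^{1/4}\Big)^k.$$

Multiply by the $2^L$ terms, by $q^q\le k^k$, and by the number of patterns. Since $(B/N)^{1/4}\le Q^{-1/8}$, the total is at most $N\rho^k$. Adding Step 1 proves the lemma. $\square$

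**Proof of Theorem 1.** Fix a set of outputs. Let $f(X,y)$ be the probability that the output lies in this set, taken over all coins and appended features. Apply Lemma 2.

We have $\sum_u\theta_u'(t)^2\le\pi^2/4$ and $0\le u\le1$. Hence $w_t=c_tZ_k$, where $0\le c_t\le\pi/2$ and $Z_k$ is a standard Gaussian vector independent of $Z_0,\dots,Z_L$.

Fix $t$, $U$ and the public coins. Each client's data are then a function of its own rows of the Gaussian arrays and its own appended features. So Lemma 4 applies. The output is determined by $\Pi$, and therefore
$$|\mathbb Ef(X,y_1)-\mathbb Ef(X,y_0)|\le\frac{\pi}{2\sigma}\cdot2N\rho^k\le15N\rho^k.\qquad\square$$

### A.3 Proof of the First Insight

**Proof of Theorem 2.** Since $Q\le N$, condition (5) with a large constant forces $N$ to be large and $\sqrt\kappa\ge96$. Let $k$ be the largest even integer not exceeding $\min\{\sqrt\kappa/3,\log N\}$. Put
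$$L=k-1,\qquad M=\lfloor N/(20L)\rfloor-1,\qquad J=\lceil0.8N\rceil.$$
Place the $L(M+1)\le N/20$ features of (4) directly after position $J$. Fill all other positions with independent standard Gaussian features. For every $U$, both tasks satisfy Assumption 1. Their eigenvalues depend neither on the task nor on $U$.

*No size is good for both tasks.* In both tasks $A(d)=1$ for $d\le J$.

- In task 0, $A(d)\ge1-3L^2/\kappa\ge2/3$ for all $d$. For $d>J$ we have $V(d)\ge5$, so $R(d)\ge10/3$. On the other hand, $R(0)=1$.
- In task 1, the size $d=J+L(M+1)$ has $A(d)=1/20$ and $V(d)\le7$, so $R^*\le0.35$. On the other hand, $R(d)\ge1$ for $d\le J$.

Thus $R(\hat d)>2R^*$ if $\hat d>J$ in task 0, or if $\hat d\le J$ in task 1.

*The protocol cannot tell the tasks apart.* We have $N/M\le C\log N$, so $\rho\le CQ^{-1/8}\log^4N$. Also $k\ge\frac12\min\{\sqrt\kappa/3,\log N\}$, which gives $N^{16/k}\le e^{32}N^{96/\sqrt\kappa}$. Condition (5) therefore implies $\rho^k\le N^{-2}$. By Theorem 1,
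$$\mathbb P_0(\hat d>J)+\mathbb P_1(\hat d\le J)\ge1-15/N\ge0.98.$$
One of the two probabilities is at least $0.49$. It is an average over $U$, so the same bound holds for some fixed $U$. $\square$

### A.4 Proof of the Second Insight

**Proof of Theorem 3.** Since $R(0)=1$ and $A\ge1/20$, every optimal size has $V\le20$ and is at most $0.95N$. Take a grid of spacing $\lfloor\eta N\rfloor$ in $[0,0.96N]$, where $\eta$ is a small absolute constant. Rounding an optimal size up to the grid does not increase $A$, and it multiplies $V$ by at most $1+C\eta$. So it suffices to estimate $A(d)$ within $2\eta$ at the $O(1)$ grid points and minimize (3).

Fix a grid point and restrict $x$ and $\Sigma$ to the first $d$ coordinates. With $g=\mathbb E[xy]$,
$$A(d)=1-g^\top\Sigma^{-1}g,\qquad|g|^2\le g^\top\Sigma^{-1}g\le1.$$

Choose $L=\lceil C\sqrt\kappa\rceil$ so that $\mathcal T_L(0)\ge1/\eta$. Define the polynomial
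$$p(\lambda)=\frac{1-\mathcal T_L(\lambda)/\mathcal T_L(0)}\lambda.$$
Then $|g^\top p(\Sigma)g-g^\top\Sigma^{-1}g|\le\eta$. All roots of $\mathcal T_L$ are positive, so the absolute values of the coefficients of $p$ sum to at most $\mathcal T_L(-1)\le9^L$. Put $\omega=N^{1/(8L)}$.

*Case 1: $\omega\ge27(L+1)$.* Let $s=\lceil N/\omega\rceil$, so that $(L+1)s\le N$. From $L+1$ disjoint batches of $s$ samples, form empirical versions $\hat g,\hat g'$ of $g$ and $\hat\Sigma_1,\dots,\hat\Sigma_{L-1}$ of $\Sigma$. Using independent public $s\times d$ standard Gaussian matrices $\Gamma_j$, compute
$$v_0=s^{-1}\Gamma_0^\top\Gamma_0\,\hat g,\qquad v_j=s^{-1}\Gamma_j^\top\Gamma_j\,\hat\Sigma_jv_{j-1}\quad(1\le j<L).$$
In step $j$, a client uploads the $s$ numbers obtained by applying $\Gamma_j$ to its own contribution. One further number per client gives $\hat g'^\top v_j$, an unbiased estimate of $g^\top\Sigma^jg$.

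This estimate is a product of at most $2L+1$ independent random matrices. Each factor $\Xi$ satisfies $\|\mathbb E\Xi\|\le1$ and
$$\operatorname{Var}(w^\top\Xi v)\le2|w|^2|v|^2/s$$
for fixed $v,w$. Summing over a basis of vectors $w$ gives $\mathbb E|\Xi v|^2\le(3N/s)|v|^2$.

Reveal the factors from right to left. The $i$-th martingale increment has variance at most $(2/s)(3N/s)^{i-1}$. So each moment estimate has variance at most $(3/s)(3\omega)^{2L}$. The resulting estimate of $g^\top p(\Sigma)g$ has standard deviation at most
$$(27\omega)^L\sqrt{3/s}\le\omega^{2L}\sqrt{3/s}\le\sqrt3\,N^{-3/16}.$$

With probability $1-o(1)$, every factor has norm at most $C\omega$. Since $L=O(\log N)$, all partial products and uploaded numbers are then polynomially bounded in $N$. Clipping and rounding to $O(\log N)$ bits per number changes the estimate by $o(1)$. The budget is $O(Ls\log N)=O(N\omega^{-1}\log^2N)$.

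*Case 2: $\omega<27(L+1)$.* Train the model by gradient descent on the pooled mean squared error. Since $d\le0.96N$, the empirical covariance has eigenvalues in $[c/\kappa,C]$ with probability $1-o(1)$. So $O(\kappa\log N)$ steps reach the minimum training loss within $1/N$. The iteration is nonexpansive, so rounding errors at most add up, and $O(\log N)$ bits per gradient coordinate suffice.

The minimum training loss has the law of $A(d)\chi^2_{N-d}/N$. It therefore determines $A(d)$ within $o(1)$ with probability $1-o(1)$. The budget is $O(\kappa N\log^2N)=O(N\log^4N)$. This is $O(N\omega^{-1}\log^5N)$, because $\omega=O(\log N)$ in this case. The two cases prove part 1.

For part 2, the hypothesis with a small constant $c$ gives $n\le\omega/(27(L+1))$. Then Case 1 applies and $(L+1)s\le m$. One client runs the whole procedure and announces the chosen grid point.

For part 3, whiten the $d$ features, so that $A(d)=1-|g|^2$. Form $\hat g,\hat g'$ from two disjoint batches of $\lfloor N/2\rfloor$ samples. Then $\mathbb E|\hat g|^2\le C$ and $\operatorname{Var}(\hat g'^\top\hat g)\le C/N$. For one public $s\times d$ Gaussian matrix $\Gamma$, the estimate $(\Gamma\hat g')^\top(\Gamma\hat g)/s$ is unbiased for $|g|^2$ and has variance at most $C/s+C/N$. A large constant $s$ makes all grid estimates accurate with probability at least $0.95$. Each client sends $O(1)$ numbers of $O(\log N)$ bits in one round. $\square$

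### A.5 Proof of the Third Insight

**Proof of Theorem 4.** Constants in this proof depend on $a$.

*Construction.* Let $\beta\in(0,1)$ be a small constant, and put $\eta=\beta/30$. Let $k=L+1$ be the largest even integer not exceeding $\log N$. Set
$$\kappa=30L^2/\eta,\qquad p=\beta N\kappa^{-1/a},\qquad M=\lfloor p/L\rfloor-1.$$
Multiply the features of (4) by $p^{-a/2}$. The point $u_0$ now corresponds to the eigenvalue $(\beta N)^{-a}$. Append independent Gaussian features with variances $j^{-a}$ for $j\ge1$.

The block from (4) adds at most $p$ eigenvalues, each at most $p^{-a}$. So the number of eigenvalues that are at least $t$ lies between $\lfloor t^{-1/a}\rfloor$ and $2t^{-1/a}$. This gives $j^{-a}\le\lambda_j\le2^aj^{-a}$.

We have $N/M\le C\log^3N$, so $\rho\le CQ^{-1/8}\log^6N$. For large $C_a$, Theorem 1 bounds the total variation distance between the outputs by $0.02$. It remains to show that no size is good for both tasks.

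*Approximation error.* Work in the eigenbasis, where the columns $\gamma_j\in\mathbb R^d$ of $\Gamma$ are again i.i.d. standard Gaussian. The unexplained signal is the quadratic form of the whitened coefficient vector in $I-P$, where $P$ projects onto the row space of $\Gamma\Sigma^{1/2}$. The off-diagonal entries of $P$ have mean zero, by the sign symmetry of the columns. By the Sherman–Morrison formula, the expected unexplained fraction of direction $j$ is
$$f_j(d)=\mathbb E\frac1{1+\lambda_jq_j},\qquad q_j=\gamma_j^\top W_j^{-1}\gamma_j,\qquad W_j=\sum_{l\ne j}\lambda_l\gamma_l\gamma_l^\top.$$

Let $j$ be a direction that carries signal. The first $2d+1$ appended features show that $W_j$ dominates $(2d+1)^{-a}$ times a $d\times d$ Wishart matrix with $2d+1$ degrees of freedom. The inverse of that Wishart matrix has expected trace one. Hence $\mathbb Eq_j\le(3d)^a$.

For the other direction, take the columns belonging to the $\lfloor d/2\rfloor$ largest eigenvalues other than $\lambda_j$. Let $e$ be the projection of $\gamma_j$ onto their orthogonal complement. Cauchy–Schwarz gives $1/q_j\le e^\top W_je/|e|^4$. The remaining columns are independent of $e$, and their eigenvalues sum to at most $Cd^{1-a}$. For $d\ge10$ we also have $\mathbb E|e|^{-2}=1/(\lceil d/2\rceil-2)$. Hence $\mathbb E[1/q_j]\le Cd^{-a}$. These two estimates give
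$$f_j(d)\ge1-\lambda_j(3d)^a\quad(d\ge0),\qquad f_j(d)\le\frac C{\lambda_jd^a}\quad(d\ge10).\tag{11}$$

*Task 0.* Here $A(d)\ge1-3L^2/\kappa=1-\eta/10$ for every $d$, and $R(0)=1$. Every $d>\eta N$ therefore has
$$R(d)\ge(1-\eta/10)(1+\eta)\ge(1+\eta/2)R^*.$$

*Task 1.* All signal lies on eigenvalues at least $(\beta N)^{-a}$. For small $\beta$, (11) gives $f_j(\lfloor N/2\rfloor)\le1/20$ for all these directions. So $A(\lfloor N/2\rfloor)\le1/10$ and $R^*\le0.3$.

At least a fraction $1-\eta/10$ of the signal lies on the eigenvalue $(\beta N)^{-a}$. For $d\le\eta N$, (11) gives $f_j(d)\ge0.9$ in that direction. Hence $R(d)\ge0.8>2R^*$ for every $d\le\eta N$.

As in the proof of Theorem 2, either $\mathbb P_0(\hat d>\eta N)\ge0.49$ or $\mathbb P_1(\hat d\le\eta N)\ge0.49$, and the same holds for some fixed $U$. The theorem follows with $c_a=\eta/2$. $\square$
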